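\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newenvironment{proof}{\smallskip\par\noindent\textbf{Proof: }}{\hspace*{\fill}\rule{6pt}{6pt}\smallskip}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\jj{\mathrm{j}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Stable Periodic Behaviors and Global Consensus\\ in Constrained Multi-agent Systems\\ over Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study identical continuous-time single-input linear agents with input saturation under a linear protocol. The networks are undirected, and their weights may have either sign as long as the Laplacian is positive semidefinite with a simple zero eigenvalue. The agent model is minimal, and the protocol achieves consensus on all these networks in the absence of saturation. We prove an exact alternative. If the loop transfer function admits a generalized Zames--Falb multiplier, every network achieves global consensus. If it does not, some finite network has a periodic solution away from consensus, and for asymptotically stable agents this solution can be made exponentially orbitally stable. As a consequence, we determine all controllable single-input agents for which one static linear protocol achieves global consensus on all these networks.
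\end{abstract}

\section{Introduction}

Systems that are at rest in isolation may oscillate once they are coupled \cite{smale,pogromsky}. This is useful when a rhythm has to be generated, and harmful when agents are meant to agree. Yang, Meng, Dimarogonas and Johansson \cite{source} showed that saturated linear agents are enough to produce periodic behaviors. They constructed fully saturated periodic solutions for discrete-time double integrators and planar neutrally stable agents, and asked whether periodic behaviors are stable. In the other direction, linear protocols are known to achieve global consensus on undirected graphs for neutrally stable agents and for double integrators \cite{meng,yang,zhang}. Together these results raise three questions. Which agents and protocols can oscillate? Can the oscillation attract? Does the absence of oscillations imply global consensus?

The classical sufficient condition for the stability of a saturated loop is the multiplier test of O'Shea, Zames and Falb \cite{oshea,zf}. Kharitenko \cite{kharitenko} recently showed that it is not necessary for a single loop, even when all slope-restricted nonlinearities are allowed. The closest converse is due to Kharitenko and Scherer \cite{ks}. For stable discrete-time plants, they show that failure of the test leads to arbitrarily large closed-loop gains, if the plant is replicated and a multivariable nonlinearity is designed for it. Periodic solutions for designed nonlinearities appear in \cite{ks,seiler}, and robust cycles of the heavy-ball method in \cite{goujaud}. In a constrained multi-agent system the nonlinearity is fixed, and only the network can be chosen.

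In this paper, we answer the three questions for continuous-time single-input agents over signed undirected networks, under Assumptions \ref{ass-net} and \ref{ass-agent} below. There are three contributions:
1) a non-strict multiplier condition gives global consensus on every network, also for agents with poles on the imaginary axis;
2) when the condition fails, some network exhibits a periodic behavior, which can be made stable if the agent is asymptotically stable; and
3) a controllable agent admits one static linear protocol for all networks exactly when, apart from stable modes, it consists of neutrally stable modes and at most one double integrator.
Thus the continuous-time counterparts of the two models of \cite{source} are the only building blocks. The first result covers all connected graphs with positive weights. The second result, and necessity in the third, use negative weights.

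\section{Preliminaries and Notations}

A network consists of agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and real weights $a_{ij}=a_{ji}$. Its Laplacian is given by $(Ly)_i=\sum_j a_{ij}(y_i-y_j)$. We write $\Pi=I-\one\one^T/N$ and $\jj=\sqrt{-1}$, and identify $\C$ with $\R^2$. A function is $h$-antiperiodic if $f(t+h)=-f(t)$. A hat denotes a Fourier transform or coefficient.

Let $m_0,m_2\ge0$ and $m_1\in\R$. Let $\nu_-$ be a finite nonnegative measure on $\R$, and $\nu_+$ a nonnegative measure on $\R\setminus\{0\}$ that integrates $\min\{1,\tau^2\}$. For $r\in C^2(\R)$ with $r,r',r''$ bounded, put
\begin{align}
\Lambda(r)={}&m_0r(0)+m_1r'(0)-m_2r''(0)+\int\big(r(0)+r(\tau)\big)\,\nu_-(d\tau)\nonumber\\
&+\int\big(r(0)-r(\tau)+\tau 1_{|\tau|\le1}\,r'(0)\big)\,\nu_+(d\tau),\label{Lambda}
\end{align}
and let $M(\omega)=\Lambda(\tau\mapsto e^{\jj\omega\tau})$. Then $|\Lambda(r)|\le C\|r\|_{C^2}$, the function $M$ is continuous and $O(1+\omega^2)$, and $\re M\ge0$. For real $r$,
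\begin{equation}\label{maxprin}
|r(\tau)|\le r(0)\ \text{for all }\tau\quad\Longrightarrow\quad\Lambda(r)\ge0 .
\end{equation}

\begin{definition}\label{def-mult}
Such an $M$ is a \emph{multiplier} for a real rational function $g$ if $M\not\equiv0$ and $\re[M(\omega)g(\jj\omega)]\ge0$ whenever $\jj\omega$ is not a pole of $g$.
\end{definition}

This class contains the Zames--Falb multipliers for odd nonlinearities and the Popov terms. Formula \eqref{Lambda} is a version of the L\'evy--Khintchine formula.

\section{Multi-agent Model}

We consider the agents and the protocol
\begin{equation}\label{model}
\dot x_i=Ax_i+B\sigma(u_i),\qquad u_i=K\sum_{j}a_{ij}(x_j-x_i),\qquad i\in\mathcal V,
\end{equation}
where $x_i\in\R^n$, $u_i\in\R$ and $\sigma(u)=\sgn(u)\min\{1,|u|\}$. Let $g(s)=K(sI-A)^{-1}B$.

\begin{assumption}\label{ass-net}
The Laplacian $L$ is positive semidefinite, and its kernel is spanned by $\one$.
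\end{assumption}

\begin{assumption}\label{ass-agent}
The triple $(A,B,K)$ is minimal, and $A-\lambda BK$ is Hurwitz for all $\lambda>0$.
\end{assumption}

\begin{definition}
System \eqref{model} achieves \emph{global consensus} if the origin is globally asymptotically stable for the differences $x_i-x_j$. A \emph{periodic behavior} is a nonconstant periodic solution for which these differences do not all vanish identically. It is \emph{stable} if it is exponentially orbitally stable.
\end{definition}

\begin{remark}\label{rem-class}
Every connected graph with positive weights satisfies Assumption \ref{ass-net}. The matrices allowed by the assumption are exactly the powers of the Laplacians of such graphs, since $L^{1/k}\to\Pi$ as $k\to\infty$. They therefore describe protocols with several rounds of ordinary neighbor exchange. The Hurwitz condition in Assumption \ref{ass-agent} says that the protocol works on all networks without saturation. Networks of two agents show that it is necessary. Its discrete-time analogue never holds, because large gains destabilize a strictly causal loop, and this is why we work in continuous time.
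\end{remark}

By Assumption \ref{ass-agent}, $g$ takes no negative real value in the closed right half plane. Hence $g$ has no poles in the open right half plane, its imaginary poles have order at most two, and its relative degree is one or two. Its leading coefficients at $0$ and at $\infty$ are positive. Moreover $g$ is not even, since the zeros of $1+g$ lie in the open left half plane. Therefore
\[
\Omega=\{\omega\in\R:\ \jj\omega\text{ is a pole of }g\text{ or }g(\jj\omega)\in\R\}
\]
is a finite set. It contains $0$.

\section{Main Results}

\subsection{Global Consensus Case}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass-agent} hold. If $g$ has a multiplier, then \eqref{model} achieves global consensus on every network satisfying Assumption \ref{ass-net}.
\end{theorem}

\begin{proof}
Put $z=(L\otimes I)x\in\one^\perp\otimes\R^n$ and $w=\sigma(u)$, so that
\begin{equation}\label{zsys}
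\dot z=(I\otimes A)z+(L\otimes B)w,\qquad u=-(I\otimes K)z,\qquad \one^Tu=0 .
\end{equation}
The origin is locally exponentially stable, so its basin $\mathcal O$ is open. We show that the invariant set $\partial\mathcal O$ is empty. This is a continuation argument in the spirit of \cite{iqc}, applied to the initial state.

{\bf Step 1:} We may assume that
\begin{equation}\label{nozero}
M(\omega)\ne0\quad\text{for }\omega\ne0 .
\end{equation}
Indeed, let $M(\omega_0)=0$ with $\omega_0\neq0$. Then $m_0=m_2=0$ and $e^{\jj\omega_0\tau}=\pm1$ on the support of $\nu_\pm$. So $M$ is a $2\omega_0$-periodic function that vanishes at $\omega_0$, plus a linear term, which must be zero. Let $k\to\pm\infty$ in $\re[M(\omega)g(\jj\omega+2\jj k\omega_0)]\ge0$. For relative degree two we get $\re M\equiv0$ and hence $M\equiv0$, which is excluded. For relative degree one we get $\im M\equiv0$. Then $M>0$ off a discrete set, so $\re g(\jj\omega)\ge0$ and we may replace $M$ by $1$.

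By \eqref{nozero}, the continuous function $\re M+\re(Mg)$ is positive on $\R\setminus\Omega$.

{\bf Step 2:} Consider a solution with $z(0)\in\mathcal O$ and $|z(0)|\le R$. It decays exponentially. We extend $u$ and $w=\sigma(u)$ to negative times. On $[-1,0]$ let $u(t)=(1+t)u(0)$. On $(-\infty,-1)$ let $u$ be smooth and compactly supported, with $|u_i|\le1$. Let $\tilde z$ be the response of the first equation in \eqref{zsys} to this $w$, starting from rest in the distant past.

We choose the extension so that $\tilde z(0)-z(0)$ lies in the stable subspace of $I\otimes A$. This is possible because the center components reachable by such controls form a convex set that lies in no half space. The latter follows from controllability, since a nonzero quasi-polynomial with imaginary exponents is not integrable on a half line. Convex combinations of finitely many controls cover all $|z(0)|\le R$, so the supports and derivatives of the controls are bounded in terms of $R$.

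Put $e=u+(I\otimes K)\tilde z$. For $t\ge0$ this is a stable free response. Thus $\|e\|_{L^1}$ and the total variation of $\dot e$ are bounded in terms of $R$. For $f\in H^1$ let $r_f(\tau)=\int w(t)^Tf(t+\tau)\,dt$. Then $r_f\in C^2$ and $2\pi\Lambda(r_f)=\int M\hat w^*\hat f\,d\omega$. Since $|w_i|\le1$, the norm $\|r_e\|_{C^2}$ is bounded in terms of $R$. Since $w_i(u_i-w_i)=|u_i-w_i|$, \eqref{maxprin} gives $\Lambda(r_{u-w})\ge0$. Finally $\hat e=(\hat u-\hat w)+\hat w+gL\hat w$. Hence
\begin{equation}\label{diss}
\int\Big(\re M\,|\hat w|^2+\re(Mg)\,\hat w^*L\hat w\Big)d\omega\le C_R .
\end{equation}

Now suppose that $z(0)\in\partial\mathcal O$, and let $\hat\varphi\in C_c^\infty(\R\setminus\Omega)$. Approximating $z(0)$ from $\mathcal O$, we obtain $\varphi*(1_{t\ge0}Lw)\in L^2$ from \eqref{diss} and Fatou's lemma. This function is uniformly continuous, so it tends to zero. If $t_l\to\infty$ and $w(t_l+\cdot)\to\bar w$ weak-$*$, the bounded function $L\bar w$ therefore has its spectrum in $\Omega$. That is,
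\begin{equation}\label{trig}
\text{all differences }\bar w_i-\bar w_j\text{ are trigonometric polynomials.}
\end{equation}

{\bf Step 3:} We show that $|z(t)|\to\infty$. Otherwise there is a finite limit point in $\partial\mathcal O$. In this step $z,u,w$ refer to the solution through that point. By \eqref{trig}, $Lw$ is a trigonometric polynomial, so $u$ is analytic.

We claim that $w$ is analytic. By \eqref{trig}, it suffices to find one analytic component near each time. This is immediate if some $|u_i|\ne1$. If not, then $u_i=1$ and $u_j=-1$ at that time for some $i,j$. Nearby,
\[
|u_i-1|+|u_j+1|=2+u_i-u_j-2(w_i-w_j)
\]
is analytic. To the right it equals $\pm(u_i-1)\pm(u_j+1)$ with fixed signs, hence also to the left. So $u_i-1$ does not change sign, which proves the claim.

It follows that each agent has either $w_i\equiv u_i$ or $w_i\equiv\pm1$. Let $J$ be the set of agents of the first kind. If $J=\mathcal V$, then $z\to0$, which is impossible. Otherwise the principal submatrix $L_{JJ}$ is positive definite or empty, and $(z_i)_{i\in J}$ solves a Hurwitz system with constant input. Hence $w(t)$ has a limit $w_\infty$, we have $Lw\equiv Lw_\infty$, and $\liminf w_\infty^Tu(t)\ge1$. In particular $w_\infty^TLw_\infty>0$. But as $s\downarrow0$,
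\[
s\int_0^\infty e^{-st}w_\infty^Tu(t)\,dt=-g(s)\,w_\infty^TLw_\infty+o(1+g(s)),
\]
because $(sI-A)^{-1}$ and $g$ have poles of the same order at $0$. Since $g(s)\ge0$, this is a contradiction.

{\bf Step 4:} We return to the solution with $|z(t)|\to\infty$. Its stable component is bounded. Let $t_l\to\infty$. Along a subsequence, $u(t_l+\cdot)/|z(t_l)|$ tends to an analytic $f\not\equiv0$ with $\one^Tf=0$, and $\bar w_i=\sgn f_i$ whenever $f_i\not\equiv0$. If one such $f_i$ changed sign, then by \eqref{trig} all of them would change sign together and in the same direction. This contradicts $\one^Tf=0$. So one $\bar w_i$ is constant, and by \eqref{trig} all are continuous.

Now let $i$ be any agent with $|z_i(t_l)|\to\infty$. Each limit of $u_i(t_l+\cdot)/|z_i(t_l)|$ is a nonzero function $t\alpha(t)+\beta(t)$, with trigonometric polynomials $\alpha,\beta$. By the previous paragraph it does not change sign on $\R$. Almost periodicity gives $\alpha\equiv0$, and the mean of $\beta$ is nonzero and has the sign of $\beta$. Put $p_i=-KE_0z_i$, where $E_0$ is the spectral projection of $A$ at $0$. We have shown that $t_l\to\infty$ and $|z_i(t_l)|\to\infty$ imply
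\begin{equation}\label{dc}
\liminf\frac{|p_i(t_l)|}{|z_i(t_l)|}>0,\qquad\int_{t_l}^{t_l+1}|w_i-\sgn p_i(t_l)|\,dt\to0 .
\end{equation}
In particular $|p(t)|\to\infty$, so $g$ has a pole at $0$.

If the pole is simple, then $\dot p=-cLw$ with $c>0$. With the pseudoinverse $L^+$ we have $\frac{d}{dt}p^TL^+p=-2c\,p^Tw$. By \eqref{dc}, $p^TL^+p$ decreases over every late unit interval, a contradiction.

If the pole is double, then $\dot p=v-c'Lw$ and $\dot v=-cLw$, where $v_i=-KAE_0z_i$ and $c>0$. Let $R_l=|v(t_l)|+|p(t_l)|^{1/2}$. Along a subsequence, $R_l^{-2}p(t_l+R_l\theta)$ and $R_l^{-1}v(t_l+R_l\theta)$ converge locally uniformly on $\theta\ge0$ to some $P\not\equiv0$ and to $P'$. Here $\one^TP=0$ and $P''=-cLS$, where $|S_i|\le1$. By \eqref{dc}, $S_i=\sgn P_i$ wherever $P_i\ne0$.

A simple zero of $P_i$ at $\theta>0$ would give zeros of $p_i$ at which $|v_i|\to\infty$, contrary to \eqref{dc}. Hence $\sum_i|P_i|$ has a Lipschitz derivative on $(0,\infty)$, and its second derivative is $-cS^TLS$ almost everywhere. It is concave, nonnegative and not identically zero, so it is positive for all $\theta>0$. Then $S$ always has entries $1$ and $-1$, and $S^TLS$ is bounded below by a positive constant. This forces $\sum_i|P_i|\to-\infty$, a contradiction. Thus $\partial\mathcal O$ is empty.
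\end{proof}

\subsection{Periodic Behavior Case}

\begin{theorem}\label{thm2}
Let Assumption \ref{ass-agent} hold. If $g$ has no multiplier, then \eqref{model} exhibits a periodic behavior on some network satisfying Assumption \ref{ass-net}. If in addition $A$ is Hurwitz, the network can be chosen so that this periodic behavior is stable.
\end{theorem}

\begin{proof}
Steps 1--3 build an oscillation in a reduced model. As in \cite{source}, we start from prescribed saturated inputs. The duality in Step 1 follows the idea of \cite{jonsson}, and the rotating wave in Step 3 is related to the cycles in \cite{ks,goujaud}. Steps 4 and 5 stabilize the oscillation with extra agents and a positive definite periodic gain. Step 6 generates this gain autonomously, and Step 7 constructs the network.

{\bf Step 1:} Let $\mathcal C$ be the convex cone of the real Schwartz functions
\[
r(\tau)=-\int g(\jj\omega)\mu(\omega)e^{\jj\omega\tau}d\omega,
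\]
where $\mu\in C_c^\infty$ is even, nonnegative and zero near the poles. Since $\Lambda(r)=-\int\re(Mg)\mu$, a nonzero $M$ is a multiplier if and only if $\Lambda\le0$ on $\mathcal C$. As $\pm\jj\omega$ are not multipliers, there are $r_\pm\in\mathcal C$ with $r_\pm'(0)=\pm1$.

For $r\in\mathcal C$ with $r'(0)=0$, the functions
\begin{equation}\label{pair}
\frac{r(0)-r(\tau)}{\min\{1,\tau^2\}}\qquad\text{and}\qquad r(0)+r(\tau)
\end{equation}
are continuous on $[-\infty,\infty]$. Suppose that no such $r$ makes both strictly positive there. The Hahn--Banach and Riesz theorems give two nonnegative measures, not both zero, against which the integrals of \eqref{pair} always have a nonpositive sum. This sum is a functional $\Lambda_0$ of the form \eqref{Lambda}, with $m_1=0$ and $\re M\not\equiv0$. Atoms at $\pm\infty$ contribute $m_0$, and an atom of the first measure at $0$ contributes $m_2$. For all choices of $r_\pm$ we have $\Lambda_0(r_+)+\Lambda_0(r_-)\le0$. Any $m_1$ between $\sup\Lambda_0(r_-)$ and $-\sup\Lambda_0(r_+)$ then yields a multiplier, a contradiction. So some $r$ makes both functions strictly positive.

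As $\omega_1\downarrow0$, the difference between $r$ and its periodization $\sum_l(-1)^lr(\tau+l\pi/\omega_1)$ tends to zero in $C^2$ on $|\tau|\le\pi/(2\omega_1)$. We restore a zero derivative at $0$ by adding a small multiple of the periodization of $r_+$ or $r_-$. Fix a small $\omega_1$ such that no nonzero rational multiple of $\jj\omega_1$ is a pole or zero of $g$, and use the variable $\theta=\omega_1\tau$. By Poisson summation we obtain a $\pi$-antiperiodic trigonometric polynomial, again called $r$, with
\begin{equation}\label{peak}
r'(0)=0>r''(0),\qquad|r(\theta)|<r(0)\quad(\theta\notin\pi\Z),
\end{equation}
and with coefficients $\hat r_k=-g(\jj k\omega_1)\mu_k$, $\mu_k\ge0$.

{\bf Step 2:} For $\pi$-antiperiodic functions put $[S,U](\tau)=\frac1{2\pi}\int_0^{2\pi}S(\theta)U(\theta+\tau)\,d\theta$. We find $\pi$-antiperiodic trigonometric polynomials $U_1,U_2$ with
\begin{equation}\label{twowaves}
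r=[\sgn U_1,U_1]+[\sgn U_2,U_2].
\end{equation}
Call a $\pi$-antiperiodic $f$ unimodal if $f'(0)=0>f''(0)$ and $f'<0$ on $(0,\pi)$. This property is open in $C^2$ among antiperiodic functions with $f'(0)=0$. Since $[\sgn\sin,U]'=-\frac2\pi U$, a unimodal $f$ equals $[\sgn U,U]$ with $U=-\frac\pi2f'$.

For small $\eps>0$, $r_0=r-\eps\cos\theta$ still satisfies \eqref{peak}. Choose $0<b<r_0(0)$ such that $r_0'\le0$ at all points of $(0,\pi)$ where $|r_0|\ge b$. Let $\gamma$ be smooth and odd, with $0\le\gamma'\le1$, equal to the identity on $[-b,b]$ and constant near $r_0(0)$. Then $f=\gamma\circ r_0$ is constant near $0$, $|f|\le f(0)$, and $r-f$ is unimodal.

Let $U$ be a narrow smooth nonnegative bump at $0$ with integral $\pi f(0)$, extended antiperiodically. Then $[f(-\,\cdot)/f(0),U]$ is close to $f$ in $C^2$. Approximate $f(-\,\cdot)/f(0)$ weak-$*$ by an antiperiodic step function $S$ with values $\pm1$ that equals $1$ near the bump. Then $[S,U]$ is also close to $f$ in $C^2$. If $\theta_l$ are the jumps of $S$ in $[0,\pi)$, then $\Theta=\pm\prod_l\sin(\theta-\theta_l)$ has sign $S$. Let $U_2$ be $\Theta$ times a positive $\pi$-periodic trigonometric polynomial that is close to $U/\Theta$ in $C^2$.

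Now $[\sgn U_2,U_2]$ is a trigonometric polynomial close to $f$, and it is maximal at $0$. Hence $r-[\sgn U_2,U_2]$ is unimodal, which gives \eqref{twowaves}. The same $U_2$ works for all nearby antiperiodic trigonometric polynomials with $r'(0)=0$.

{\bf Step 3:} For a smooth even function $F$ on $\R^D$, consider the reduced model
\begin{equation}\label{reduced}
\dot X=(I\otimes A)X-(I\otimes B)\nabla F(\xi),\qquad\xi=(I\otimes K)X .
\end{equation}

{\bf Step 3.1:} A \emph{profile} is an even $\phi\in C^2(\R)$ such that $\phi''$ is nonnegative and nonincreasing on $[0,\infty)$. Call $F$ \emph{admissible} if, on the closed unit ball, it is a $C^2$ limit of finite sums $\sum_i\phi_i(b_i^T\xi)$ with profiles $\phi_i$. Say that $F$ has \emph{margin} $\delta>0$ if $F-\delta|\xi|^2$ is admissible.

Fix a norm on the even polynomials of at most a given degree. There is $C$ such that $\Psi+C\|\Psi\|(C|\xi|^2-|\xi|^4)$ is admissible for each of them. Indeed, let $\|\Psi\|=1$. Powers of linear forms span the polynomials, so $\Psi$ is an average of $\psi_b(b^T\xi)$ over unit vectors $b$, where the $\psi_b$ are even polynomials with uniformly bounded coefficients. Likewise $|\xi|^2$ and $|\xi|^4$ are averages of $c_2(b^T\xi)^2$ and $c_4(b^T\xi)^4$, with $c_2,c_4>0$. For large $C$, the function $\psi_b(x)+C^2c_2x^2-Cc_4x^4$ agrees with a profile on $[-1,1]$.

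Consequently, if $F$ has margin $\delta$ and $C^2\|\Psi\|<\delta$, then
\begin{equation}\label{perturb}
F[\Psi]:=F+\Psi-C\|\Psi\|\,(|\xi|^2-\varrho^2)^2
\end{equation}
has a margin. Here $\xi$ stands for all arguments of $F$. Each curve below lies on a sphere, and we take its radius as $\varrho$. The last term then has zero gradient on the curve.

{\bf Step 3.2:} Let $\mathcal K=\{1,3,\dots,\bar k\}$ have at least $2n$ elements and contain the positive frequencies of $r$, of $U_2$ and of the periodized $r_\pm$. Increase the $\mu_k$ slightly, using $r_\pm$ to keep $r'(0)=0$, so that $\mu_k>0$ for all $k\in\mathcal K$. Put $\rho_k=|g(\jj k\omega_1)|\sqrt{\mu_k}$, and scale $r$ and $U_2$ so that $|\rho|<1/2$.

On $\C^{\mathcal K}$ let $R_\theta\xi=(e^{\jj k\theta}\xi_k)_k$. If $F$ is invariant under $R_\theta$, then $\xi(t)=R_{\omega t}\rho$ is the output of a $\pi/\omega$-antiperiodic solution of \eqref{reduced} provided that
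\begin{equation}\label{balance}
\nabla_kF(\rho)=-\rho_k/g(\jj k\omega),\qquad k\in\mathcal K .
\end{equation}
For $\omega=\omega_1$ this reads $\rho_k\overline{\nabla_kF(\rho)}=\hat r_k$.

Each real trigonometric polynomial $U$ with frequencies in $\pm\mathcal K$ equals $b^TR_\theta\rho$ for some real vector $b$. Differentiation shows that
\[
F_U(\xi)=\frac1{4\pi}\int_0^{2\pi}\phi(b^TR_\theta\xi)\,d\theta
\quad\text{satisfies}\quad
\rho_k\overline{\nabla_kF_U(\rho)}=\widehat{[\phi'(U),U]}_k .
\]
Apply \eqref{twowaves} to $r-4\delta\sum_k\rho_k^2\cos k\theta$ with a small $\delta>0$, and take $\phi'(x)=\tanh(x/\eta)$. Then $F=\delta|\xi|^2+F_{U_1}+F_{U_2}$ has margin $\delta$, and the error in \eqref{balance} tends to zero with $\eta$.

This error is orthogonal to the tangent vector $(\jj k\rho_k)_k$, by invariance and because $r'(0)=0$. The orthogonal complement of the tangent has as a basis the gradients at $\rho$ of the even invariant polynomials
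\begin{equation}\label{iota}
|\xi_k|^2-\rho_k^2\quad(k\in\mathcal K),\qquad\im(\xi_k\bar\xi_1^{\,k})\quad(k\in\mathcal K,\ k\ge3).
\end{equation}
For small $\eta$, we remove the error by \eqref{perturb}, with $\Psi$ in their span.

Some $g(\jj k\omega_1)$ is not real, since the periodized $r_\pm$ have nonzero slopes. For $\omega$ near $\omega_1$ we adjust that $\rho_k$ to keep $\sum_kk\rho_k^2\im(1/g(\jj k\omega))=0$, and correct in the same way. This gives rotating waves for all $\omega$ near $\omega_1$. Their potentials $F_\omega$ have a common margin and depend continuously on $\omega$ in $C^2$.

{\bf Step 4:} Denote the polynomials \eqref{iota} by $\iota_a$. For each $a$ add coordinates $\zeta_a\in\C^{\mathcal K}$, called \emph{ports}, and replace $F_\omega$ by
\[
\big(F_\omega+\tfrac12|\zeta|^2\big)\Big[\gamma\sum_a\iota_a(\xi)\,\zeta_a^T\xi\Big]
\]
with a small constant $\gamma>0$. The rotating wave, with $\zeta=0$, is still a solution $X(t)$.

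For a symmetric matrix $H(t)$, let $\mathcal L(H)$ be the linear system with state matrix $I\otimes A-H(t)\otimes BK$. Its inputs enter through $I\otimes B$. Its output matrix is $I\otimes K$, and that of its adjoint is $I\otimes B^T$. Let $H_0(t)$ be the Hessian of $F_\omega$ along the wave, plus the identity on the ports. It is analytic, positive definite and $\pi/\omega$-periodic. The \emph{phase solution} $\dot X$ of $\mathcal L(H_0)$ has zero port output. We claim:
\begin{itemize}
\item[(a)] every solution of $\mathcal L(H_0)$ with zero port output is a multiple of $\dot X$;
\item[(b)] every adjoint solution with zero port output decays exponentially as $t\to-\infty$.
\end{itemize}

Write $g=\mathsf q/\mathsf p$ in lowest terms, $g_k=g(\jj k\omega)$ and $\partial=d/dt$. Let $y$ be the $\xi$-part of the output in (a). The port equations give $\mathsf q(\partial+\jj k\omega)(\nabla\iota_a^Ty)=0$ for all $k\in\mathcal K$. These polynomials have no common root, so $\nabla\iota_a^Ty=0$ for all $a$. Thus $y=\psi(t)\dot\xi(t)$ with a scalar $\psi$. By \eqref{balance}, the Hessian maps $\dot\xi$ to $(-\dot\xi_k/g_k)_k$. Hence
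\[
\big(g_k\,\mathsf p(\partial+\jj k\omega)-\mathsf q(\partial+\jj k\omega)\big)\psi=0,\qquad k\in\mathcal K .
\]
As $|\mathcal K|\ge2n$, a common root $s$ of these polynomials gives $g(s+\cdot)\equiv g$, so $s=0$. A common double root would give $g'\equiv0$. Therefore $\psi$ is constant, and (a) follows from minimality.

For (b) the same argument applies, with the arguments of $\mathsf p$ and $\mathsf q$ negated. A common root now satisfies $g(-s-\cdot)\equiv g$. If $s_0$ is a zero of $1+g$, then so is $-s-s_0$. Both lie in the open left half plane, so $\re s>0$. This proves (b).

Let $\mathcal R(t)$ be the annihilator of the adjoint solutions in (b). It is invariant under all port inputs. By analyticity, each state in it can be steered to zero through the ports in any time interval. By (b), it contains $\dot X(t)$, and the dynamics modulo $\mathcal R(t)$ are exponentially stable.

{\bf Step 5:} Take $\omega=\omega_1$ and $\tau=\pi/\omega_1$. We show that for every large integer $m$ there are additional coordinates and a gain $H(t)$ with the following properties. It acts only on the ports and the additional coordinates, and it is piecewise continuous, $m\tau$-periodic and uniformly positive definite. Moreover, $\mathcal L(\nabla^2F_{\omega_1}+H)$ is exponentially stable modulo the phase solution. Where nothing else is specified, $H=I$.

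{\bf Step 5.1:} Take a Floquet solution of $\mathcal L(H_0)$ whose exponent $s$ has maximal real part, so $\re s\ge0$. Expand its output $y$ and its input $-H_0y$ as $\sum y_ke^{s_kt}$ and $\sum w_ke^{s_kt}$, where $s_k=s+2\pi\jj k/\tau$. Since $H_0$ is positive definite, $\sum\re(y_k^*w_k)<0$. Since $\mathsf p(s_k)y_k=\mathsf q(s_k)w_k$, some $s_k$ has $\re g(s_k)<0$. By continuity there is $s_*=c+\jj\omega_*$ with $c>\re s$ and $\re g(s_*)<0$.

There is then a real symmetric positive definite $2\times2$ matrix that maps $1\in\C$ to $-1/g(s_*)$. Let $H_*(t)$ be its conjugate by the rotation through $\omega_*t$. We call $\mathcal L(H_*)$ an \emph{amplifier}. It has a solution with output $e^{s_*t}$. In the rotating frame it is time invariant and minimal, and it has the eigenvalue $c$. So it has an adjoint solution $\ell$ with $|\ell(t)|=e^{-ct}$ and with output $y_\ell\not\equiv0$.

{\bf Step 5.2:} Let $v(0)\in\mathcal R(0)$ be a state of $\mathcal L(H_0)$ that is not a multiple of $\dot X(0)$. Attach an amplifier, with state $w$ and $w(0)=0$, to the ports by the gain
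\[
\begin{bmatrix}I&E(t)\\E(t)^T&H_*(t)\end{bmatrix},
\]
which is positive definite for small $E$. We steer $v$ to zero.

By (a), the free port output $z_0$ from $v(0)$ is not identically zero. On $[0,\tau]$ take $E=\eps z_0y_\ell^T$. For a small fixed $\eps$, analyticity gives
\[
\ell(\tau)^Tw(\tau)=-\eps\int_0^\tau|y_\ell|^2|z_0|^2dt+O(\eps^2)\ne0 .
\]
Next set $E=0$. Then $|w(t)|\ge c_0e^{ct}$ with $c_0>0$, whereas $|v(t)|=o(e^{ct})$.

Along a subsequence of integers $l$, the functions $w(l\tau+\cdot)/|w(l\tau)|$ converge in the rotating frame to a nonzero solution. Its output has no zeros on some compact interval $\mathcal I\subset(0,\tau)$. On $l\tau+\mathcal I$ choose a port input $U$ that steers $v$ to zero. We can do so with $|U|+|z|\le C|v(l\tau)|$, where $z$ is the resulting port output. On this interval set $E=-Uy^T/|y|^2$, where $y$ is the actual output of the amplifier. The ports then receive exactly $U$, and the amplifier receives $y\,U^Tz/|y|^2$. After division by $|w(l\tau)|$, the latter term tends to zero near the limiting solution. So for large $l$ the amplifier stays near that solution, and $E$ is well defined and small. We regard $E$ as a fixed function of time, and end this \emph{maneuver} at $(l+1)\tau$.

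{\bf Step 5.3:} A maneuver whose amplifier starts at rest induces a linear map on $V=\mathcal R(0)/\R\dot X(0)$. By Step 5.2 this map can be made to annihilate any prescribed vector. Perform maneuvers in succession, each with a new amplifier, and let each annihilate a nonzero vector in the range of the preceding ones. After at most $\dim V$ maneuvers the composed map is zero. Call this sequence a \emph{sweep}, and its amplifiers a \emph{bank}. If $V=0$, no sweep is needed.

Fill the period $m\tau$ with $b$ consecutive sweeps, each with its own bank, leaving a gap shorter than one sweep. Outside its maneuver an amplifier is uncoupled and has gain $I$, so it decays exponentially. Number the sweeps over all periods. At the start of sweep $l$, let $v_l\in V$ be the state and $w_l$ the state of the bank in use. Then
\[
|v_{l+1}|\le C|w_l|,\qquad|w_{l+b}|\le Ce^{-c_1b}\big(|v_l|+|w_l|\big),
\]
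where $C$ and $c_1>0$ do not depend on $b$. For large $b$ both sequences decay exponentially. The dynamics modulo $\mathcal R(t)$ are unaffected by $H$. This proves the assertion of Step 5.

{\bf Step 6:} The gain $H$ has a long period, so generating it requires a slow clock. We obtain one from the beat of two waves.

{\bf Step 6.1:} Fix a large odd $m$, and let $H^1$ and $H^2$ be the gains of Step 5 for $m$ and $m+2$. For a large integer $l$ put
\[
d=m+2lm(m+2),\qquad\omega_0=\omega_1/d,\qquad\omega_2=(d+2)\omega_0,\qquad h=\pi/\omega_0 .
\]
Then $d$ is odd, $m$ divides $d$, and $m+2$ divides $d+2$. Take the wave $\xi^1$ of frequency $\omega_1$ with gain $H^1(t)$, and the wave $\xi^2$ of frequency $\omega_2$ with gain $H^2(\omega_2t/\omega_1)$. Since $\omega_2\to\omega_1$ as $l\to\infty$, the second linear system is also stable modulo its phase solution. Both gains are $h$-periodic and both waves are $h$-antiperiodic.

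Write $\xi=(\xi^1,\xi^2)$, and let $\zeta$ collect all ports and amplifiers. Let $F$ be the sum of the two potentials and $\frac\beta2|\zeta|^2$, and let $H$ be the combined gain minus $\beta I$. For small $\beta>0$, $H$ is positive semidefinite, and $F$ has a margin. Write $H(\theta/\omega_0)=\sum_ic_i(\theta)c_i(\theta)^T$, and for $\chi\in\C$ put
\[
G(\chi,\zeta)=\frac12\sum_{i,\pm}\int_0^\pi\phi\big(\im(\chi e^{-\jj\theta})\pm c_i(\theta)^T\zeta\big)\,d\theta ,
\]
where $\phi$ is a smooth profile and $\phi''$ is a narrow bump of integral one. The function $G$ is smooth, even in $\zeta$, and admissible after any linear substitution. As the bump narrows, $\nabla^2_\zeta G(e^{\jj\omega_0t},0)$ tends to $H(t)$ in $L^1(0,h)$. We fix a narrow bump and replace $H$ by this Hessian.

Let $\Phi$ be minus the monodromy matrix of $\mathcal L(\nabla^2F+H)$ over $[0,h]$. It has the double eigenvalue $1$, coming from the two phase solutions. Its other eigenvalues lie in the open unit disc.

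{\bf Step 6.2:} We lock the two phases. For suitable $c_2>0$, the polynomials
\[
\psi(\xi)=c_2\,(\xi^1_1)^{(d+1)/2}(\bar\xi^2_1)^{(d-1)/2},\qquad\vartheta(\xi)=\im\big((\xi_1^1)^{d+2}(\bar\xi_1^2)^d\big)
\]
satisfy $\psi=e^{\jj\omega_0t}$ and $\vartheta=0$ along the orbit. The first is odd and the second is even. For $y=(\dot\xi^1,0)$, the product $\nabla\vartheta^Ty$ is a nonzero constant.

Let $\lambda^1,\lambda^2$ be the $h$-antiperiodic adjoint solutions of the two subsystems, normalized by $(\lambda^i)^T\dot X^i=1$. Some $\zeta$-component $\eta_b(t)$ of the output of $\lambda^1$ is not identically zero, since otherwise $\lambda^1$ would contradict (b). Choose a real combination $Q$ of odd powers of $\psi$ and $\bar\psi$ with $\int_0^hQ(\xi(t))\eta_b(t)\,dt\ne0$. Replace $F$ by $F[\delta\,\vartheta\,Q\,\zeta_b]$, where $\delta$ is small and of either sign. The orbit is unchanged.

Modulo its tangent, the eigenvalue $1$ of the unperturbed $\Phi$ is simple. Its right and left eigenvectors come from $(\dot X^1,0)$ and $(\lambda^1,-\lambda^2)$. The Hessian of the last term in \eqref{perturb} annihilates $y$. So this eigenvalue moves to
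\[
1-\delta\,(\nabla\vartheta^Ty)\int_0^hQ(\xi(t))\eta_b(t)\,dt+O(\delta^2).
\]
We fix $\delta$ so that it lies in $(0,1)$. Now $\Phi$ has a simple eigenvalue $1$, and all the others lie in the open unit disc.

{\bf Step 6.3:} Add the clock coordinate $\chi\in\C$. With $\alpha=-1-1/g(\jj\omega_0)$ and small $\eps>0$, the function
\[
F_\eps=\big(F+\tfrac12|\chi|^2\big)\big[\eps\re(\alpha\bar\chi\psi(\xi))\big]+\eps^3G\big(\chi/\eps,\ \zeta/\eps^{3/2}\big)
\]
is admissible. Let $X_\eps(t)$ consist of the previous orbit and the sinusoidal clock state with output $\eps e^{\jj\omega_0t}$. By the choice of $\alpha$, and since $\nabla_\zeta G(\chi,0)=0$, this curve solves \eqref{reduced} for $F_\eps$ up to an error $O(\eps^2)$. Within distance $\eps^{7/4}$ of $X_\eps(t)$,
\begin{equation}\label{tube}
\nabla^2F_\eps=\big(\nabla^2F(\xi(t),0)+H(t)\big)\oplus I+o(1)\qquad\text{as }\eps\to0 .
\end{equation}
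Indeed, the $\chi\chi$, $\chi\zeta$ and $\zeta\zeta$ blocks of the Hessian of the last term of $F_\eps$ are $O(\eps)$, $O(\eps^{1/2})$ and $H(t)+O(\eps^{1/4})$. We include the stable clock block in $\Phi$. Let $\mathcal S$ be the stable hyperplane of $\Phi$, with a norm in which $\Phi$ contracts it.

{\bf Step 7:} From now on $\xi$ denotes all arguments of $F_\eps$. On a compact interval, the second derivative of a profile is a uniform limit of positive combinations of indicators $1_{|x|<x_l}$, and $1_{|x|<x_l}$ is the derivative of $x_l\sigma(x/x_l)$. Approximating the coefficients and repeating terms, we find $b_1,\dots,b_N$ and $\kappa>0$ such that
\[
f(\xi,e)=\frac1\kappa\sum_{i=1}^Nb_i\,\sigma(b_i^T\xi+e_i)
\]
is within $\eps^2$ of $\nabla F_\eps$ in Lipschitz norm on the unit ball when $e=0$. The same holds with $2\eps^2$ for all small $e$. This is because the shifted step functions lie between small shifts of the original monotone ones, and the functions $\phi''$ are uniformly continuous. Adding the vectors $-b_i$ and doubling $\kappa$, we may assume $\sum_ib_i=0$.

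Let $\mathcal B$ have rows $b_i^T$, and for $\delta>0$ put
\[
L=\kappa^{-1}\mathcal B\mathcal B^T+\delta\,\Pi .
\]
This matrix satisfies Assumption \ref{ass-net}. With $X=\kappa^{-1}(\mathcal B^T\otimes I)x$, $\xi=(I\otimes K)X$ and $e=\delta(\Pi\otimes K)x$, system \eqref{model} gives
\begin{equation}\label{extended}
\dot X=(I\otimes A)X-(I\otimes B)f(\xi,e),\qquad\dot x_i=Ax_i-B\sigma(b_i^T\xi+e_i).
\end{equation}
We first treat $X$ and $x$ as independent. Let $X(0)=X_\eps(0)+v$, where $v\in\mathcal S$ and $|v|\le c_3\eps^{7/4}$ for a small constant $c_3$, and let $x(0)$ lie in a large ball. We choose $\eps$ first, then $f$, then the ball, and $\delta$ last.

By \eqref{tube} and Gronwall's inequality, $X(t)$ stays within $\eps^{7/4}$ of $X_\eps(t)$ for $t\le2h$. It crosses $-X_\eps(0)+\mathcal S$ transversally at a time $h'=h+o(\eps^{7/4})$. Define $v^+=-X(h')-X_\eps(0)$ and $x^+=-x(h')$. Then $v^+=\Phi v+o(\eps^{7/4})$ lies strictly inside the same disc. Applied to the difference of two solutions, the same estimates give
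\begin{equation}\label{lip}
|\Delta v^+|\le\theta_0|\Delta v|+C\delta|\Delta x|,\qquad|\Delta x^+|\le C|\Delta v|+\big(\|e^{Ah'}\|+C\delta\big)|\Delta x|,
\end{equation}
where $\theta_0<1$ and $C$ do not depend on the small parameter $\delta$.

By the choice of $\omega_1$, the matrix $I+e^{Ah'}$ has a uniformly bounded inverse. Consider the continuous map
\[
(v,x(0))\mapsto\Big(v^+,\ \Big((I+e^{Ah'})^{-1}\int_0^{h'}e^{A(h'-t)}B\,\sigma(b_i^T\xi+e_i)\,dt\Big)_{i}\Big).
\]
Since $|\sigma|\le1$, it takes the product of the disc and a large ball into itself. By Brouwer's theorem it has a fixed point, at which $v^+=v$ and $x^+=x(0)$. As \eqref{extended} is odd, this gives an $h'$-antiperiodic solution. The difference $X-\kappa^{-1}(\mathcal B^T\otimes I)x$ is then an $h'$-antiperiodic free response of $I\otimes A$, so it vanishes. Thus $x$ solves \eqref{model}. It is a periodic behavior, because $X\not\equiv0$ and $\mathcal B^T\one=0$.

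Finally, let $A$ be Hurwitz, and use a norm in which $\|e^{At}\|<1$ for $t>0$. For small $\delta$, \eqref{lip} makes the return map a contraction in a weighted norm. So the periodic solution is exponentially orbitally stable for \eqref{extended}. The same holds for \eqref{model}, which is the restriction of \eqref{extended} to an invariant subspace.
\end{proof}

\begin{remark}
Consensus is locally exponentially stable on the network of Theorem \ref{thm2}, so linearization at consensus does not reveal the periodic behavior. For Hurwitz $A$, the periodic behavior attracts an open set of initial states. The proof gives no bound on the number of agents or on the period.
\end{remark}

\subsection{Exact Conditions}

A periodic behavior rules out global consensus. The two theorems therefore combine as follows.

\begin{corollary}\label{cor1}
Under Assumption \ref{ass-agent}, the following are equivalent for the class of networks satisfying Assumption \ref{ass-net}:
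1) $g$ has a multiplier;
2) every network achieves global consensus;
3) no network exhibits a periodic behavior.
If $A$ is Hurwitz, they are also equivalent to:
4) no network exhibits a stable periodic behavior.
\end{corollary}

\begin{corollary}\label{cor2}
Let $(A,B)$ be a controllable single-input pair. There is a gain $K$ for which \eqref{model} achieves global consensus on every network satisfying Assumption \ref{ass-net} if and only if all eigenvalues of $A$ lie in the closed left half plane, the nonzero imaginary ones are simple, and zero has algebraic multiplicity at most two.
\end{corollary}

\begin{proof}
Suppose that $K$ exists. By Remark \ref{rem-class}, $A-\lambda BK$ is Hurwitz for all $\lambda>0$, so the unobservable modes are stable. If $K=0$ we are done. Otherwise we pass to the observable quotient, which satisfies Assumption \ref{ass-agent} and has a multiplier satisfying \eqref{nozero}. It remains to exclude a double pole $\jj\omega_0\ne0$. On a small semicircle around it in the right half plane, $\arg g$ stays in $(-\pi,\pi)$ and varies by nearly $2\pi$. So $\arg g(\jj\omega)$ tends to $\pi$ on one side of $\omega_0$ and to $-\pi$ on the other. From $\re(Mg)\ge0$ and $\re M\ge0$ we get $\re M(\omega_0)=0$, and also $\im M\,\im g\le0$ on both sides. Hence $M(\omega_0)=0$, contrary to \eqref{nozero}.

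Conversely, if $A$ is Hurwitz take $K=0$. Otherwise let $g_0(s)=\sum1/(s-\lambda)$, summed over the distinct imaginary eigenvalues. If zero is not a double eigenvalue, take $g=g_0$ and $M=1$. If it is, take
\[
g(s)=\Big(1+\frac1s\Big)g_0(s),\qquad M(\omega)=\frac{\jj\omega}{1+\jj\omega}=\int_{-\infty}^0(1-e^{\jj\omega\tau})e^\tau d\tau .
\]
By controllability some $K$ realizes $g$, and only stable modes are unobservable. In the closed right half plane $\re g_0\ge0$ and $\re(1+1/s)>0$, so $g$ is never negative real there. Also $\re(Mg)=0$ on the imaginary axis. Theorem \ref{thm1} applies to the observable quotient, and the stable unobservable modes follow.
\end{proof}

\section{Illustrative Examples}

In both examples, $(A,B,K)$ is a minimal realization of $g$, and networks are those of Assumption \ref{ass-net}.

\subsection{Asymptotically Stable Case}

Consider O'Shea's example $g(s)=s^2/(s^2+2as+1)^2$ with $a>0$ \cite{oshea}. It is the square of a function with positive real part at all nonzero points of the closed right half plane, so Assumption \ref{ass-agent} holds. Following O'Shea, take
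\[
M(\omega)=-\jj\omega\,\frac{1+\jj\omega}{1-\jj\omega}=\jj\omega+2\int_0^\infty(1-e^{\jj\omega\tau})e^{-\tau}d\tau .
\]
Then $Mg=\jj\omega^3(1+\omega^2)/Z^2$, where $Z=1+(2a-1)\omega^2+\jj\omega(2a-1+\omega^2)$. For $a\ge1/2$ its real part is nonnegative, so every network achieves global consensus.

Now let $a<(\sqrt2-1)/\sqrt3$, so that $\varphi=2\arctan(\sqrt3a)<\pi/4$. At the frequencies $1/\sqrt3$ and $\sqrt3$, the argument of $-g$ is $-\varphi$ and $\varphi$. With $\theta=\tau/\sqrt3$, put
\[
r=3\cos(\theta-\varphi)+\cos(3\theta+\varphi),\qquad\frac{dr}{d\theta}=-6\sin2\theta\,\cos(\theta+\varphi).
\]
The critical values have moduli $4\cos\varphi$, $4\sin\varphi$ and $2\sin2\varphi$, so \eqref{peak} holds. A multiplier satisfying \eqref{nozero} would have $\Lambda(r)\le0$. This forces $m_0=m_2=0$, and $e^{\jj\theta}=\pm1$ on the support of $\nu_\pm$. Then $M(\omega)=\jj m\omega$ at both frequencies, for one real $m\ne0$. This is impossible, because $\im g$ has opposite signs there. By Theorem \ref{thm2}, some network of these agents exhibits a stable periodic behavior.

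\subsection{Double Oscillator Case}

Let $g=g_0(g_0+1)$ with $g_0(s)=s/(s^2+1)$. Assumption \ref{ass-agent} holds, since $\re g_0\ge0$ in the closed right half plane. The poles $\pm\jj$ are double. Chitour \cite{chitour} showed that a single agent with this state matrix can be globally stabilized by saturated linear feedback. By Corollaries \ref{cor1} and \ref{cor2}, however, the present protocol produces a periodic behavior on some network. So does every other gain $K$ that satisfies Assumption \ref{ass-agent}.

\section{Conclusion}

For minimal continuous-time single-input agents whose protocol works on all signed undirected networks without saturation, periodic behaviors are the only obstruction to global consensus over the class, and one frequency-domain condition decides whether they occur. For asymptotically stable agents, any failure of global consensus implies that some network sustains a stable oscillation. We have not determined the exact condition for networks with positive weights only, nor whether the periodic behavior can be made stable when the agents have poles on the imaginary axis.

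\end{document}
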